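\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ha}{\hat a}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}

\title{Sharp estimates and coarse spaces without oversampling for two-level overlapping Schwarz methods for Hermitian variational problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known condition number estimates for two-level overlapping Schwarz (TL-OS) methods with localized energy minimizing coarse spaces involve the number $k$ of oversampling layers, the eigenvalue threshold $\Lambda$ and a global Poincar\'e constant $C_p$, which grows with the contrast and the number of subdomains. In this paper we determine this dependence for general Hermitian positive definite systems. For a stable partition of unity, subdomain neighbourhoods of polynomial growth and $k\ge2$, the worst-case condition number is of order $\Lambda+C_p\min\{1,\Lambda e^{-\gamma k/\sqrt\Lambda}\}$. The upper and lower bounds differ only in a constant factor and in the constant $\gamma$. We then remove $C_p$ by changing the coarse basis while keeping the eigenproblems and the number of basis functions. Assuming only a stable partition of unity, one layer plus the overlap gives the condition number $O(\Lambda)$. For systems with a nodal structure, whose partition of unity is bounded below on each nonoverlapping subdomain, no oversampling is needed. As the first application, we treat linear finite elements for elliptic problems with arbitrary contrast between elements, and show by a one-dimensional example that the cheaper of the two existing economical preconditioners admits no estimate with exponential decay in $k$. Secondly, with a modified auxiliary form, we obtain a bound uniform in the frequency, the mesh size and the number of plane waves for the plane wave least squares discretization of the Helmholtz equation.
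\end{abstract}

\section{Introduction}
Large Hermitian positive definite systems are usually solved by preconditioned conjugate gradients, and two-level overlapping Schwarz (TL-OS) methods \cite{TW} are among the standard parallel preconditioners. For heterogeneous problems the coarse space is selected by local generalized eigenproblems, which may be posed on overlapping or on nonoverlapping subdomains.

The first type includes the abstract method of Efendiev, Galvis, Lazarov and Willems \cite{EGLW} and GenEO \cite{GenEO}. Their coarse functions are eigenfunctions multiplied by a partition of unity, and their bounds do not depend on the coefficients. In the second type the eigenproblems are smaller and need no communication, but the eigenfunctions of different subdomains do not match at the interfaces. For second order elliptic equations this has been handled by polynomial smoothing of the prolongator \cite{BV}, by a nonoverlapping spectral method \cite{YDS}, and by working with piecewise constant pressures \cite{YFCH}. An algebraic method that takes block-diagonal interpolation from eigenproblems on enlarged aggregates is analysed in \cite{KSA}.

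Constrained energy minimization \cite{CEL} is another way to join the eigenfunctions. Wang, Chung and Kim \cite{WCK} used it to build a TL-OS method, and Lu, Wang, Shu and Peng \cite{LWSP} extended that method to general Hermitian problems. With a global coarse basis the condition number is $O(\Lambda)$, where $\Lambda$ is the eigenvalue threshold. Computing the basis on $k$ layers of subdomains gives two economical preconditioners $B^{-1}_{k,\psi}$ and $B^{-1}_{k,\bar\psi}$. The main result for these, \cite[Theorem 2.13]{LWSP}, is
\begin{equation}\label{old}
\kappa(B^{-1}_{k,\bar\psi}A_h)\lesssim \Lambda+\Lambda^2(2k+1)^dE^{1-k/2}(1+C_p),\qquad E=1+\frac1{\hat C(1+\Lambda)} .
\end{equation}
Here $C_p$ is a global Poincar\'e constant, which can be as large as the contrast times $H^{-2}$, with $H$ the subdomain size. An estimate for the cheaper preconditioner $B^{-1}_{k,\psi}$ is announced there without proof. The recent hybrid method of Xie, Chung and Fu \cite{XCF} for Darcy flow has a decay rate of order $\Lambda^{-1/2}$ in our notation, and its localization estimate still contains the contrast and $H^{-2}$. We know of no lower bound for these economical preconditioners. It is therefore natural to ask what the correct form of \eqref{old} is, and whether $C_p$ and oversampling can be avoided.

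In this paper we answer both questions. First, under the hypotheses used in \cite{LWSP} and for $k\ge2$, we prove
\begin{equation}\label{new}
\kappa(B^{-1}_{k,\bar\psi}A_h)\le C\,F_\gamma,\qquad
F_\gamma:=\Lambda+C_p\min\big\{1,\Lambda e^{-\gamma k/\sqrt\Lambda}\big\},
\end{equation}
with $C$ and $\gamma>0$ independent of $k$, $\Lambda$ and $C_p$ (Theorem \ref{thm:upper}). For every value of these three parameters there is an admissible problem with $\kappa\ge c_*F_{24}$, where $c_*>0$ is absolute (Theorem \ref{thm:lower}). So for $C_p\gg\Lambda$, order $\sqrt\Lambda\log C_p$ layers are necessary and sufficient to guarantee $\kappa=O(\Lambda)$, whereas \eqref{old} asks for at least order $\Lambda\log(\Lambda C_p)$. The upper bound refines the cut-off argument of \cite{MP,CEL,WCK}, and the rate $\Lambda^{-1/2}$ itself also appears in \cite{XCF}. The main new point is that \eqref{new} is attained.

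Second, since $C_p$ cannot be removed for this basis, we construct another one from the same eigenfunctions, with one basis function for each. Assuming only a stable partition of unity, it gives $\kappa=O(\Lambda)$ with one layer plus the overlap (Theorem \ref{thm:one}). Under the nodal Assumption \ref{as:nodal}, each basis function is supported in its own overlapping subdomain (Theorem \ref{thm:zero}). Thus the bound of the global coarse space is reached with supports like those of GenEO and with eigenproblems on nonoverlapping subdomains. Gluing local approximations by a partition of unity goes back to \cite{BM}, and the local averaging resembles deluxe scaling \cite{DW}. For scalar elliptic problems with a mass form on the whole subdomain, the closest result is the contrast-independent bound of \cite{BV}.

As the first application we consider linear finite elements for second order elliptic problems, with the eigenproblems of \cite{WCK,LWSP}. Here no oversampling is needed. We also give a one-dimensional family with $\kappa(B^{-1}_{k,\psi}A_h)\gtrsim C_p/k^4$, so that neither \eqref{old} nor \eqref{new} extends to $B^{-1}_{k,\psi}$. The second application is the plane wave least squares (PWLS) method for the Helmholtz equation, for which \cite{LWSP} leaves the estimate to future work. With a different auxiliary form we obtain a bound independent of the model and discretization parameters.

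The rest of the paper is arranged as follows. Section \ref{sec:frame} contains the general theory. Sections \ref{sec:ell} and \ref{sec:pw} apply it to the elliptic problem and to the PWLS system, and Section \ref{sec:con} concludes.

\section{Hermitian variational problem and theory of economical TL-OS preconditioners}\label{sec:frame}
Let $V_h$ be a finite-dimensional complex space of scalar or vector valued functions on a bounded polyhedral domain $\Omega\subset\mathbb R^d$. Let $a(\cdot,\cdot)$ be a Hermitian positive definite form on $V_h$, linear in its first argument, and let $A_h$ be the associated operator. We write $a(u)=a(u,u)$, and likewise for other forms.

\subsection{TL-OS preconditioners}
Let $\{\Omega_i\}_{i=1}^N$ be a nonoverlapping partition of $\Omega$, and set
\[
\cN_i=\{j:\bar\Omega_j\cap\bar\Omega_i\neq\emptyset\},\qquad M=\max_i|\cN_i| .
\]
Let $\dist(i,j)$ be the distance in the resulting graph. The region $\Omega^{(i)}_{k,H}$ consists of the subdomains $\Omega_l$ with $\dist(i,l)\le k$, and $V^{(i)}_{k,H}\subset V_h$ consists of the functions vanishing on all other subdomains. As in \cite{LWSP}, the overlapping subdomains satisfy $\Omega_i\subset\Omega_i'\subset\Omega^{(i)}_{1,H}$. The spaces $V_h(\Omega_i')$ of functions supported in $\bar\Omega_i'$ are assumed to span $V_h$.

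Let $a=\sum_ia_i$ and $s=\sum_is_i$, where $a_i$ and $s_i$ are Hermitian positive semidefinite forms that depend only on restrictions to $\Omega_i$. Put $\ha_i=a_i+s_i$ and $\ha=a+s$. At most $M$ of the spaces $V_h(\Omega_j')$ contribute on any one subdomain. Hence
\begin{equation}\label{overlap}
a\Big(\sum_jv_j\Big)\le M\sum_ja(v_j),\qquad \ha\Big(\sum_jv_j\Big)\le M\sum_j\ha(v_j),\qquad v_j\in V_h(\Omega_j').
\end{equation}

\begin{assumption}\label{as:pu}
There are linear operators $\Theta_j:V_h\to V_h(\Omega_j')$ and a constant $C_0\ge1$ such that $\sum_j\Theta_j=I$ and
\[
\ha(\Theta_ju)\le C_0\sum_{l\in\cN_j}\ha_l(u),\qquad u\in V_h .
\]
\end{assumption}

Assumptions 1 and 2 of \cite{LWSP} concern a partition of unity $\{\theta_j\}$ and an interpolation $I_h$. They require $a_i(\theta_ju)\le\tilde C\ha_i(u)$ and $s_i(\theta u)\le\|\theta\|_\infty^2s_i(u)$, and that $I_h$ be stable for $a$ and $s$ with constants $C_{I_a}$ and $C_{I_s}$. They imply Assumption \ref{as:pu} with $\Theta_ju=I_h(\theta_ju)$ and $C_0=C_{I_a}\tilde C+C_{I_s}$.

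Fix $\Lambda>1$ and consider the eigenproblem $s_i(\phi,v)=\lambda a_i(\phi,v)$ on $V_h|_{\Omega_i}$. We allow $\lambda=\infty$ and discard common null vectors of $a_i$ and $s_i$. Let $\phi^{(i)}_1,\dots,\phi^{(i)}_{l_i}$ be the $s_i$-orthonormal eigenfunctions with $\lambda\ge\Lambda$, and let $\pi_iv=\sum_js_i(v,\phi^{(i)}_j)\phi^{(i)}_j$. Expansion in eigenfunctions gives
\begin{equation}\label{spec}
s_i(v)=s_i(\pi_iv)+s_i(v-\pi_iv),\qquad s_i(v-\pi_iv)\le\Lambda a_i(v).
\end{equation}
Therefore the forms $b_i(u,v)=a_i(u,v)+s_i(\pi_iu,\pi_iv)$ and $b=\sum_ib_i$ satisfy
\begin{equation}\label{equiv}
b_i(v)\le\ha_i(v)\le(1+\Lambda)b_i(v).
\end{equation}

For a coarse space $Z\subset V_h$, the TL-OS preconditioner is defined by
\[
B_Z^{-1}A_h=P_0+\sum_{j=1}^NP_j,
\]
where $P_0$ and $P_j$ are the $a$-orthogonal projections onto $Z$ and $V_h(\Omega_j')$. The economical preconditioners $B^{-1}_{k,\psi}$ and $B^{-1}_{k,\bar\psi}$ of \cite{LWSP} take for $Z$ the span of the functions $\psi^{(i)}_{j,k}$, respectively $\bar\psi^{(i)}_{j,k}$. These lie in $V^{(i)}_{k,H}$ and solve
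\begin{equation}\label{basis}
a(\psi^{(i)}_{j,k},v)=s_i(\phi^{(i)}_j,v),\qquad b(\bar\psi^{(i)}_{j,k},v)=s_i(\phi^{(i)}_j,v),\qquad \forall v\in V^{(i)}_{k,H}.
\end{equation}

The following lemma is standard Schwarz theory \cite{TW}. For a linear functional $f$ on $V_h$, let $\|f\|$ and $\|f\|_j$ be its norms on $V_h$ and on $V_h(\Omega_j')$ with respect to $a$.

\begin{lemma}\label{lem:schwarz}
{\rm(i)} If every $u\in V_h$ is a sum of $u_0\in Z$ and $u_j\in V_h(\Omega_j')$ with $\sum_{j=0}^Na(u_j)\le Da(u)$, then $\kappa(B_Z^{-1}A_h)\le(M+1)D$.

{\rm(ii)} If $f\ne0$ vanishes on $Z$, then $\kappa(B_Z^{-1}A_h)\ge\|f\|^2/\sum_j\|f\|_j^2$.
\end{lemma}
\begin{proof}
We have $a(B_Z^{-1}A_hu,u)=\sum_{j\ge0}a(P_ju)$, so $\lambda_{\max}\ge1$. By \eqref{overlap},
\[
\sum_{j\ge1}a(P_ju)=a\Big(\sum_{j\ge1}P_ju,u\Big)\le\Big(M\sum_{j\ge1}a(P_ju)\Big)^{1/2}a(u)^{1/2},
\]
so $\lambda_{\max}\le M+1$. In (i), the identity $a(u)=\sum_{j\ge0}a(P_ju,u_j)$ and the Cauchy--Schwarz inequality give $\lambda_{\min}\ge1/D$. In (ii), the Riesz representative $u$ of $f$ satisfies $a(u)=\|f\|^2$, $P_0u=0$ and $a(P_ju)=\|f\|_j^2$. Its Rayleigh quotient bounds $\lambda_{\min}$ from above.
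\end{proof}

Under Assumption \ref{as:pu} we have $\sum_j\ha(\Theta_jv)\le C_0M\ha(v)$. Taking $u_j=\Theta_j(u-u_0)$ in part (i), and using $a(u_0)\le2a(u)+2a(u-u_0)$, we obtain the next lemma.

\begin{lemma}\label{lem:approx}
Let Assumption \ref{as:pu} hold. If for every $u\in V_h$ there is $u_0\in Z$ with $\ha(u-u_0)\le Da(u)$, then $\kappa(B_Z^{-1}A_h)\le(M+1)\big(2+(2+C_0M)D\big)$.
\end{lemma}

\subsection{Condition number estimate of $B^{-1}_{k,\bar\psi}A_h$}
\begin{assumption}\label{as:cp}
There are constants $C_p\ge0$ and $C_g$ such that, for all $u\in V_h$, all $i$ and all $r\ge0$,
\[
\sum_ls_l(\pi_lu)\le C_pa(u),\qquad \#\{j:\dist(i,j)\le r\}\le C_g(2r+1)^d .
\]
\end{assumption}

The first inequality is \cite[Assumption 3]{LWSP}. It is imposed there only on the $a$-orthogonal complement of $\bigcap_l\ker\pi_l$. This is equivalent, because projection onto that complement preserves each $\pi_lu$ and does not increase $a(u)$. The second inequality is the count used in \cite[Lemma 2.9]{LWSP}.

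In this subsection Assumption \ref{as:pu} holds, $k\ge2$, and $L=M\sqrt{C_0(1+\Lambda)}$. For $g_i$ in the range of $\pi_i$, let $y_i\in V_h$ and $y_{i,k}\in V^{(i)}_{k,H}$ solve $b(y,v)=s_i(g_i,v)$ for all $v$ in the respective space. Then $y_{i,k}$ is a combination of the functions $\bar\psi^{(i)}_{j,k}$. Put $w_i=y_i-y_{i,k}$.

\begin{lemma}\label{lem:decay}
We have $b(w_i)\le4L^2e^{-k/(8L)}s_i(g_i)$.
\end{lemma}
\begin{proof}
Write $|l|=\dist(i,l)$ and $Y_r=\sum_{|j|>r}\Theta_j$. The function $Y_rv$ vanishes on $\Omega_l$ for $|l|\le r-1$ and equals $v$ on $\Omega_l$ for $|l|\ge r+2$. On the remaining subdomains only the terms with $|j|\in\{r+1,r+2\}$ contribute. Hence Assumption \ref{as:pu} and \eqref{equiv} give
\begin{equation}\label{cut}
\sum_{|l|\in\{r,r+1\}}b_l(Y_rv)\le M\sum_{|j|\in\{r+1,r+2\}}\ha(\Theta_jv)\le L^2\sum_{r\le|l|\le r+3}b_l(v).
\end{equation}

Let $t_r=\sum_{|l|\ge r}b_l(y_i)$. From $b(y_i)=s_i(g_i,\pi_iy_i)$ we get $t_1\le b(y_i)\le s_i(g_i)$. For $r\ge1$ the function $Y_ry_i$ vanishes on $\Omega_i$, so
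\[
0=b(y_i,Y_ry_i)=t_{r+2}+\sum_{|l|\in\{r,r+1\}}b_l(y_i,Y_ry_i).
\]
The Cauchy--Schwarz inequality and \eqref{cut} yield $t_{r+4}\le t_{r+2}\le L(t_r-t_{r+4})$. Thus $t_{r+4}\le\frac L{1+L}t_r\le e^{-1/(2L)}t_r$. Since $\lfloor(k-2)/4\rfloor\ge(k-5)/4$, iteration gives $t_{k-1}\le2e^{-k/(8L)}s_i(g_i)$.

Finally, $y_{i,k}$ is the best $b$-approximation of $y_i$ in $V^{(i)}_{k,H}$, and this space contains $y_i-Y_{k-1}y_i$. By \eqref{cut}, $b(w_i)\le b(Y_{k-1}y_i)\le t_{k+1}+L^2t_{k-1}\le2L^2t_{k-1}$.
\end{proof}

\begin{lemma}\label{lem:sum}
Under Assumption \ref{as:cp}, the sum $w=\sum_iw_i$ satisfies $b(w)\le C_g(2k+3)^dL^2\sum_ib(w_i)$.
\end{lemma}
\begin{proof}
If $\dist(i,j)\le k-1$, then $\Theta_jw\in V^{(i)}_{k,H}$, and Galerkin orthogonality gives $b(w_i,\Theta_jw)=0$. If $\dist(i,j)\ge k+2$, then $\Theta_jw$ vanishes on $\Omega^{(i)}_{k,H}$, so it is $b$-orthogonal to both $y_i$ and $y_{i,k}$. Therefore
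\[
b(w)=\sum_ib(w_i,z_i),\qquad z_i=\sum_{j:\ \dist(i,j)\in\{k,k+1\}}\Theta_jw .
\]
By \eqref{overlap} and \eqref{equiv},
\[
\sum_ib(z_i)\le MC_g(2k+3)^d\sum_j\ha(\Theta_jw)\le C_g(2k+3)^dL^2b(w).
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Combining these lemmas, we obtain the upper estimate.

\begin{theorem}\label{thm:upper}
If Assumptions \ref{as:pu} and \ref{as:cp} hold and $k\ge2$, then
\[
\kappa(B^{-1}_{k,\bar\psi}A_h)\le C\Big(\Lambda+C_p\min\big\{1,\Lambda e^{-\gamma k/\sqrt\Lambda}\big\}\Big),
\]
where $C$ and $\gamma>0$ depend only on $M$, $C_0$, $C_g$ and $d$.
\end{theorem}
\begin{proof}
Let $u\in V_h$. The choice $u_0=0$ gives $\ha(u-u_0)\le(1+\Lambda+C_p)a(u)$ by \eqref{spec}.

For a second choice, take $g_i=\pi_iu$ and $u_0=\sum_iy_{i,k}$. The function $e=u-\sum_iy_i$ satisfies $b(e,v)=a(u,v)$ for all $v\in V_h$, so $b(e)\le a(u)$. Since $u-u_0=e+w$, Lemmas \ref{lem:decay} and \ref{lem:sum} give
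\[
\ha(u-u_0)\le2(1+\Lambda)\big(1+4C_g(2k+3)^dL^4e^{-k/(8L)}C_p\big)a(u).
\]
We have $k^de^{-k/(16L)}\le(16dL)^d$ and $L\le M\sqrt{2C_0\Lambda}$. Lemma \ref{lem:approx}, with the better of the two choices, therefore yields
\[
\kappa(B^{-1}_{k,\bar\psi}A_h)\le C\big(\Lambda+C_p\min\{1,X\}\big),\qquad X=\Lambda^{3+d/2}e^{-k/(16L)}.
\]
As $\min\{1,X\}\le X^{1/(3+d/2)}$, the assertion holds with $\gamma^{-1}=8(6+d)M\sqrt{2C_0}$.
\end{proof}

\subsection{Optimality of the estimate}
The examples in this subsection are one-dimensional, with
\[
\Omega=(-k-1,k+1),\qquad\Omega_i=(i,i+1),\qquad\Omega_i'=(i-1,i+2)\cap\Omega .
\]
The mesh nodes are the integers. The space $V_h$ consists of pairs $u=(v,w)$ of continuous piecewise linear functions, with $v=0$ for $|x|\ge2$ and no boundary condition on $w$. Subscripts on $v$ and $w$ denote nodal values. For $\eta\ge1$, let $\rho_{-1}=\rho_0=1$ and $\rho_i=1/\eta$ otherwise, and define
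\begin{align*}
a_i(u)&=\int_{\Omega_i}\big(\rho_i|v'|^2+|w'|^2\big)+\frac4\Lambda\big(|w_i|^2+|w_{i+1}|^2\big),\\
s_i(u)&=\sum_{x\in\{i,i+1\}}\big(\rho_i|v_x+\sigma_{i,x}w_x|^2+|w_x|^2\big).
\end{align*}
Here $\sigma_{0,0}=1$, $\sigma_{-1,0}=-1$, and all other $\sigma_{i,x}$ are zero. The problem is invariant under the reflection $(v(x),w(x))\mapsto(v(-x),-w(-x))$, which exchanges $\Omega_{-1}$ and $\Omega_0$.

Let $\theta_j$ be piecewise linear, equal to $1/\#\{l:x\in\bar\Omega_l\}$ at the two nodes $x$ of $\bar\Omega_j$, and zero at the other nodes. Since $|\theta_j'|\le1$,
\[
a_i(\theta_ju)\le2a_i(u)+\sum_{x\in\{i,i+1\}}\big(\rho_i|v_x|^2+|w_x|^2\big)\le3\ha_i(u).
\]
Nodal interpolation does not increase $a_i$ and leaves $s_i$ unchanged. So Assumptions 1 and 2 of \cite{LWSP} hold, for continuous multipliers, with $\tilde C=3$ and $C_{I_a}=C_{I_s}=1$. In our notation $C_0=4$, $M=3$ and $C_g=d=1$.

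A function in $V_h(\Omega_j')$ has $v_{-1}=0$ or $v_1=0$, and its $w$ vanishes at an endpoint of $\Omega_j'$. Hence $\sum_x(|v_x|^2+|w_x|^2)\le6a(u)$ on this space. Each node belongs to at most two local spaces. If $|f|$ is the Euclidean norm of the nodal coefficients of a functional $f$, it follows that
\begin{equation}\label{local}
\sum_j\|f\|_j^2\le12|f|^2 .
\end{equation}

\begin{lemma}\label{lem:example}
Let $k\ge2$ and $\eta\ge\Lambda$. This problem satisfies Assumption \ref{as:cp} with $C_p=4\eta$, and
\[
\kappa(B^{-1}_{k,\bar\psi}A_h)\ge\frac\eta{33}\min\Big\{1,\frac k{384}e^{-12k/\sqrt\Lambda}\Big\}.
\]
\end{lemma}
\begin{proof}
\emph{The eigenfunctions.} For $i\notin\{-1,0\}$, the function $v$ vanishes at an endpoint of $\Omega_i$. Hence $s_i\le\max\{1,\Lambda/4\}a_i$ and $l_i=0$. For $i\in\{-1,0\}$, the pair $(1,0)$ is in the kernel of $a_i$, and $s_i\le\max\{1,\Lambda/2\}a_i$ on the hyperplane $v_0=0$. Hence $l_i=1$ and $\phi^{(i)}_1=(1,0)/\sqrt2$. Set
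\[
v_\pm=\tfrac12(v_1\pm v_{-1}),\qquad p_+(u)=v_0+v_+,\qquad p_-(u)=w_0+v_- .
\]
Then $\sqrt2\,s_0(u,\phi^{(0)}_1)=p_+(u)+p_-(u)$ and $\sqrt2\,s_{-1}(u,\phi^{(-1)}_1)=p_+(u)-p_-(u)$. Writing $a^w(w)=a((0,w))$, we find
\begin{equation}\label{split}
\begin{aligned}
a(u)&=2|v_0-v_+|^2+2\eta^{-1}|v_+|^2+2(1+\eta^{-1})|v_-|^2+a^w(w),\\
b(u)&=a(u)+|p_+(u)|^2+|p_-(u)|^2 .
\end{aligned}
\end{equation}
Now $|p_+|^2\le2|v_0-v_+|^2+8|v_+|^2$ and $|p_-|^2\le2|v_-|^2+\frac\Lambda4a^w(w)$. So $C_p=4\eta$ is admissible.

\emph{The basis functions.} Let $\Psi=(v,w)=\sqrt2\,\bar\psi^{(0)}_{1,k}$, which is real. The other basis function is the reflection of $\bar\psi^{(0)}_{1,k}$. The support condition on $\Psi$ is $w_{-k}=w_{-k-1}=0$, and $w$ is free at $k+1$. By \eqref{split}, equation \eqref{basis} decouples into a problem for $(v_0,v_+)$ and one for $(v_-,w)$.

Testing the first problem with its solution gives $p_+(\Psi)^2\le p_+(\Psi)$, so $0\le p_+(\Psi)\le1$. In the second, put $t=1-p_-(\Psi)$. Then $v_-=t/(2+2\eta^{-1})$ and $w=tG$, where $G$ is the Green function of $a^w$ with pole $0$ under the support condition. Comparison with the nodal basis function at $0$ gives $G_0\ge(2+8/\Lambda)^{-1}\ge1/10$. Solving for $t$, we get
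\[
w_0\ge\frac{G_0}{G_0+3/2}\ge\frac1{16}.
\]

Let $\cosh\mu=1+4/\Lambda$, so that $0<\mu\le3/\sqrt\Lambda$. We have $w_{x+1}+w_{x-1}=2w_x\cosh\mu$ for $-k<x\le k$ with $x\ne0$, and $w_k=w_{k+1}\cosh\mu$. Hence
\[
w_k=w_0\frac{\cosh\mu}{\cosh\mu(k+1)}\ge\frac1{16}e^{-\mu k}.
\]
The odd sequence $g_x=w_x-w_{-x}$ satisfies the same recurrence for $0<x<k$, with $g_0=0$ and $g_k=w_k$. For $0\le x\le k$ this gives
\[
g_x=w_k\frac{\sinh\mu x}{\sinh\mu k}\ge\frac x{16k}e^{-2\mu k},\qquad\text{so}\qquad |g|^2:=\sum_xg_x^2\ge\frac k{384}e^{-12k/\sqrt\Lambda}.
\]

\emph{The functional.} For $\tilde u=(\tilde v,\tilde w)\in V_h$ define
\[
f(\tilde u)=p_+(\tilde u)-\frac{2p_+(\Psi)}{|g|^2}\sum_xg_x\tilde w_x .
\]
Since $\sum_xg_xw_x=|g|^2/2$, we have $f(\Psi)=0$. As $f$ is invariant under the reflection, it vanishes on the coarse space. Moreover $|f|^2\le\frac32+4|g|^{-2}$. The function with $\tilde v_{-1}=\tilde v_0=\tilde v_1=1$ and $\tilde w=0$ has $f(\tilde u)=2$ and $a(\tilde u)=2/\eta$, so $\|f\|^2\ge2\eta$. Lemma \ref{lem:schwarz}(ii) and \eqref{local} now give
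\[
\kappa(B^{-1}_{k,\bar\psi}A_h)\ge\frac{2\eta}{18+48|g|^{-2}}\ge\frac\eta{33}\min\{1,|g|^2\}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_*>0$ with the following property. For all $k\ge2$, $\Lambda>1$ and $C_p\ge0$, there is a problem satisfying Assumptions \ref{as:pu} and \ref{as:cp} with this $C_p$ and with $C_0=4$, $M=3$, $C_g=d=1$, for which
\[
\kappa(B^{-1}_{k,\bar\psi}A_h)\ge c_*\Big(\Lambda+C_p\min\big\{1,\Lambda e^{-24k/\sqrt\Lambda}\big\}\Big).
\]
\end{theorem}
\begin{proof}
First delete the component $v$ and set all $\sigma_{i,x}=0$. Then every $l_i$ is zero, so the coarse space is $\{0\}$ and every $C_p\ge0$ is admissible. For $f(w)=\sum_xw_x$ and $n=2k+3$ we have $|f|^2=n$, and testing with $w=1$ gives $\|f\|^2\ge n\Lambda/8$. By \eqref{local}, $\kappa\ge\Lambda/96$. This settles the case $C_p<4\Lambda$.

For $C_p\ge4\Lambda$, we also use Lemma \ref{lem:example} with $\eta=C_p/4$. If $k<\sqrt\Lambda$, then $ke^{-12k/\sqrt\Lambda}\ge e^{-12}$. If $k\ge\sqrt\Lambda$, then $\min\{1,X\}\ge\min\{1,X^2\}$ gives
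\[
\min\{1,ke^{-12k/\sqrt\Lambda}\}\ge\min\{1,\Lambda e^{-24k/\sqrt\Lambda}\}.
\]
Of the two problems, the one with the larger condition number satisfies the assertion.
\end{proof}

\begin{corollary}
Let $k\ge2$. Under Assumptions \ref{as:pu} and \ref{as:cp}, the condition $k\ge\gamma^{-1}\sqrt\Lambda\log C_p$ ensures $\kappa(B^{-1}_{k,\bar\psi}A_h)\le2C\Lambda$. Conversely, let $R\ge1$ and $C_p>R\Lambda/c_*$. If $\kappa(B^{-1}_{k,\bar\psi}A_h)\le R\Lambda$ for all problems with the constants of Theorem \ref{thm:lower}, then $k\ge\frac1{24}\sqrt\Lambda\log(c_*C_p/R)$.
\end{corollary}

\subsection{An economical TL-OS preconditioner independent of $C_p$}
Each function in \eqref{basis} is truncated on a different boundary, and the truncation errors need not cancel on functions of small energy. To avoid this, we let all eigenfunctions meeting a patch share one local problem with natural boundary conditions, and we cut off only afterwards. Assumption \ref{as:cp} is not used in this subsection.

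Suppose that each $\Omega_i$ is divided into cells $K$, with $a_i=\sum_{K\subset\Omega_i}a_K$ and $s_i=\sum_{K\subset\Omega_i}s_K$ for Hermitian positive semidefinite forms $a_K$ and $s_K$. The subdomains themselves may serve as cells. For a union $\omega$ of cells, let $a_\omega$, $s_\omega$ and $\ha_\omega=a_\omega+s_\omega$ be the corresponding sums. A \emph{patch system} with constants $C_1$ and $m$ is a finite family of linear operators $T_\alpha$ on $V_h$ and unions of cells $\omega_\alpha$ such that
\begin{itemize}
\item[(P1)] $\sum_\alpha T_\alpha=I$, and the range of each $T_\alpha$ lies in some $V_h(\Omega'_{j(\alpha)})$;
\item[(P2)] $a(T_\alpha u)\le C_1\ha_{\omega_\alpha}(u)$, and $a_K(T_\alpha u)=0$ for $K\not\subset\omega_\alpha$;
\item[(P3)] each cell lies in at most $m$ of the patches $\omega_\alpha$.
\end{itemize}
For each selected eigenfunction and each patch, let $z^{(i)}_{j,\alpha}\in V_h$ solve
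\begin{equation}\label{patch}
\ha_{\omega_\alpha}(z^{(i)}_{j,\alpha},v)=s_{\omega_\alpha\cap\Omega_i}(\phi^{(i)}_j,v),\qquad\forall v\in V_h,
\end{equation}
and define
\begin{equation}\label{xi}
\xi^{(i)}_j=\sum_\alpha T_\alpha z^{(i)}_{j,\alpha},\qquad j=1,\dots,l_i,\quad i=1,\dots,N.
\end{equation}
The right side of \eqref{patch} vanishes on the null space of $\ha_{\omega_\alpha}$, so a solution exists. By (P2), $T_\alpha$ vanishes on that null space, so $\xi^{(i)}_j$ is well defined. Only patches containing a cell of $\Omega_i$ contribute to \eqref{xi}.

Problem \eqref{patch} involves only the unknowns on $\omega_\alpha$, and its matrix does not depend on $i$ or $j$. It contains no projection $\pi_l$, so for finite elements it has the sparsity pattern of a stiffness matrix. Let $B_\xi^{-1}$ be the TL-OS preconditioner whose coarse space is spanned by the $\sum_il_i$ functions \eqref{xi}.

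\begin{lemma}\label{lem:patch}
For every patch system, $\kappa(B_\xi^{-1}A_h)\le(M+1)\big(2+3C_1m^2(1+\Lambda)\big)$.
\end{lemma}
\begin{proof}
For $u\in V_h$ set
\[
u_0=\sum_{i,j}s_i(u,\phi^{(i)}_j)\,\xi^{(i)}_j,\qquad e_\alpha=u-\sum_{i,j}s_i(u,\phi^{(i)}_j)\,z^{(i)}_{j,\alpha}.
\]
By (P1), $u-u_0=\sum_\alpha T_\alpha e_\alpha$. By \eqref{patch},
\[
\ha_{\omega_\alpha}(e_\alpha,v)=a_{\omega_\alpha}(u,v)+\sum_is_{\omega_\alpha\cap\Omega_i}(u-\pi_iu,v).
\]
Taking $v=e_\alpha$ and applying the Cauchy--Schwarz inequality gives
\[
\ha_{\omega_\alpha}(e_\alpha)\le a_{\omega_\alpha}(u)+\sum_is_{\omega_\alpha\cap\Omega_i}(u-\pi_iu).
\]
Summing over $\alpha$ and using (P2), (P3) and \eqref{spec}, we get
\[
\sum_\alpha a(T_\alpha e_\alpha)\le C_1m(1+\Lambda)a(u).
\]

Let $u_j=\sum_{j(\alpha)=j}T_\alpha e_\alpha\in V_h(\Omega_j')$, so that $u=u_0+\sum_{j\ge1}u_j$. At most $m$ of the functions $T_\alpha e_\alpha$ have energy on a given cell. Hence $\sum_{j\ge1}a(u_j)$ and $a(u-u_0)$ are each at most $C_1m^2(1+\Lambda)a(u)$. Since $a(u_0)\le2a(u)+2a(u-u_0)$, Lemma \ref{lem:schwarz}(i) applies.
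\end{proof}

Under Assumption \ref{as:pu}, the operators $T_j=\Theta_j$ and the patches $\omega_j=\Omega^{(j)}_{1,H}$ form a patch system with $C_1=C_0$ and $m=M$. This proves the following theorem.

\begin{theorem}\label{thm:one}
If Assumption \ref{as:pu} holds, this patch system gives basis functions $\xi^{(i)}_j$ supported in $\bigcup_{l\in\cN_i}\bar\Omega_l'$, and
\[
\kappa(B_\xi^{-1}A_h)\le(M+1)\big(2+3C_0M^2(1+\Lambda)\big).
\]
\end{theorem}

To remove the remaining layer, we refine the partition of unity so that every patch meeting $\Omega_i$ produces functions in $V_h(\Omega_i')$.

\begin{assumption}\label{as:nodal}
We have $V_h=\bigoplus_{x\in\cX}V_x$ with $V_x\ne\{0\}$, and we write $u=\sum_xu_x$. Each cell $K$ has a set $\cX_K$ of at most $n_c$ nodes such that $a_K(u)$ and $s_K(u)$ depend only on the components $u_x$ with $x\in\cX_K$. There are functions $\theta_i:\cX\to[0,1]$ and constants $\theta_*,C_s>0$ such that
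\begin{itemize}
\item[\rm(a)] $V_x\subset V_h(\Omega_i')$ whenever $\theta_i(x)>0$;
\item[\rm(b)] $\theta_i(x)\ge\theta_*$ whenever $x\in\cX_K$ and $K\subset\Omega_i$;
\item[\rm(c)] $\osc_K^2\sum_{x\in\cX_K}a_K(u_x)\le C_ss_K(u)$, where $\osc_K=\max_i\max_{x,y\in\cX_K}|\theta_i(x)-\theta_i(y)|$.
\end{itemize}
\end{assumption}

Let $\vartheta_i=\min\{1,\theta_i/\theta_*\}$. For nonempty $J\subset\{1,\dots,N\}$ we use the level-set weights familiar from the Lov\'asz extension,
\[
\chi_J(x)=\Big(\min_{i\in J}\vartheta_i(x)-\max_{i\notin J}\vartheta_i(x)\Big)_+,\qquad T_Ju=\sum_x\chi_J(x)u_x,
\]
where the maximum over the empty set is $0$. Let $\omega_J$ be the union of the cells that have a node with $\chi_J>0$. Sets $J$ with $\chi_J\equiv0$ are omitted.

\begin{lemma}\label{lem:refine}
Under Assumption \ref{as:nodal}, $(T_J,\omega_J)$ is a patch system with $C_1=1+4n_cC_s/\theta_*^2$ and $m=n_cM$. If $\omega_J$ contains a cell of $\Omega_i$, then the range of $T_J$ lies in $V_h(\Omega_i')$.
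\end{lemma}
\begin{proof}
Fix a node $x$. As $a$ is definite, some function in $V_x$ has positive energy on a cell $K$, say $K\subset\Omega_l$. Then $x\in\cX_K$, and (b) gives $\vartheta_l(x)=1$. By (a), $\theta_i(x)>0$ implies $i\in\cN_l$.

The number $\chi_J(x)$ is the length of the set of $t\in(0,1)$ for which $\{i:\vartheta_i(x)>t\}=J$. These level sets form a chain of nonempty subsets of $\cN_l$. Hence $\sum_J\chi_J(x)=1$, and at most $M$ terms are nonzero. This gives (P3).

If $\chi_J(x)>0$, then $\theta_i(x)>0$ for every $i\in J$. By (a), the range of $T_J$ lies in $V_h(\Omega_i')$ for every $i\in J$, which gives (P1). Moreover, $\chi_J(x)>0$ forces $J$ to contain every $i$ with $\vartheta_i(x)=1$. By (b), $J$ contains $i$ whenever $\omega_J$ contains a cell of $\Omega_i$. This proves the last assertion.

For $x,y\in\cX_K$ we have $|\chi_J(x)-\chi_J(y)|\le2\osc_K/\theta_*$. Fix $y\in\cX_K$ and write $T_Ju=\chi_J(y)u+\sum_x(\chi_J(x)-\chi_J(y))u_x$. Then (c) yields
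\[
a_K(T_Ju)^{1/2}\le a_K(u)^{1/2}+\frac{2\osc_K}{\theta_*}\sum_{x\in\cX_K}a_K(u_x)^{1/2}
\le a_K(u)^{1/2}+\frac{2\sqrt{n_cC_s}}{\theta_*}s_K(u)^{1/2}.
\]
So $a_K(T_Ju)\le C_1\big(a_K(u)+s_K(u)\big)$. Also $a_K(T_Ju)=0$ for $K\not\subset\omega_J$, and (P2) follows.
\end{proof}

From Lemmas \ref{lem:patch} and \ref{lem:refine} we get the following theorem.

\begin{theorem}\label{thm:zero}
If Assumption \ref{as:nodal} holds, the patch system $(T_J,\omega_J)$ gives basis functions $\xi^{(i)}_j\in V_h(\Omega_i')$, $j=1,\dots,l_i$, and
\[
\kappa(B_\xi^{-1}A_h)\le(M+1)\Big(2+3n_c^2M^2\big(1+4n_cC_s\theta_*^{-2}\big)(1+\Lambda)\Big).
\]
\end{theorem}

\begin{remark}
Assumption \ref{as:pu} alone does not allow these supports. Take linear elements with $h=\frac14$ in $H_0^1(-1,1)$, and $a(u)=\int\rho|u'|^2$ with $\rho=\eta\ge1$ on $(-\frac12,\frac12)$ and $\rho=1$ elsewhere. Let
\[
\Omega_1=(-1,0),\quad\Omega_2=(0,1),\quad\Omega_1'=(-1,\tfrac14),\quad\Omega_2'=(-\tfrac14,1),
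\]
and let $s_1(u)=\int_{\Omega_1}|u|^2$ and $s_2(u)=\int_{\Omega_2}\rho|u|^2$. Let $\Theta_1$ keep the nodal values at $x\le0$, and put $\Theta_2=I-\Theta_1$. These operators alter $u$ nontrivially only on the element $(0,\frac14)$, so Assumption \ref{as:pu} holds uniformly in $\eta$.

Since $s_1\le a_1$, we have $l_1=0$. Any coarse space spanned by $l_i$ functions from each $V_h(\Omega_i')$ therefore lies in $V_h(\Omega_2')$. For $u=\min\{1,2-2|x|\}$ we have $a(u)=4$ and $a(v,u)=2v(-\frac12)+2v(\frac12)$. Hence $a(P_ju)\le3/\eta$ for $j=0,1,2$, and $\kappa\ge4\eta/9$.
\end{remark}

\section{TL-OS preconditioners for the second order elliptic problem}\label{sec:ell}
Let $V_h\subset H_0^1(\Omega)$ be the linear finite element space on a shape-regular simplicial mesh, and let $\Omega_i$ and $\Omega_i'$ be unions of elements. Each $\Omega_i'$ extends $\Omega_i$ by at least one layer of elements. Following \cite{WCK,LWSP}, let
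\begin{equation}\label{ell}
a_i(u,v)=\int_{\Omega_i}\rho\nabla u\cdot\nabla\bar v,\qquad s_i(u,v)=\int_{\Omega_i}\rho\sum_l|\nabla\theta_l|^2u\bar v .
\end{equation}
The function $\theta_l$ is piecewise linear. It equals $1/\nu(x)$ at the vertices $x$ that are interior to $\Omega_l'$ relative to $\bar\Omega$, and zero at the other vertices. Here $\nu(x)$ is the number of overlapping subdomains to which $x$ is interior. We assume $\rho>0$ and $\sup_\tau\rho\le C_\rho\inf_\tau\rho$ on each element $\tau$, with no restriction on jumps between elements.

\subsection{The preconditioner without oversampling}
Take the elements as cells and the vertices in $\Omega$ as nodes. Then $n_c=d+1$, and (a) and (b) of Assumption \ref{as:nodal} hold with $\theta_*=1/M$, because $\nu(x)\le M$. On an element of diameter $h_\tau$, scaling gives
\[
\osc_\tau^2\le h_\tau^2\sum_l\big|\nabla\theta_l|_\tau\big|^2,\qquad\sum_{x\in\cX_\tau}a_\tau(u_x)\le Ch_\tau^{-2}\sup_\tau\rho\int_\tau|u|^2 .
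\]
So (c) holds with $C_s=CC_\rho$. A patch $\omega_J$ that meets $\Omega_i$ consists of supports of nodal functions in $V_h(\Omega_i')$, and hence lies in $\bar\Omega_i'$. Theorem \ref{thm:zero} yields the following result.

\begin{theorem}\label{thm:ell}
For \eqref{ell}, the functions $\xi^{(i)}_j$ are supported in $\bar\Omega_i'$ and are computed from problems posed in $\bar\Omega_i'$. They give $\kappa(B_\xi^{-1}A_h)\le C\Lambda$, where $C$ depends only on $d$, $M$, $C_\rho$ and the shape regularity.
\end{theorem}

\subsection{Lower bounds for the two existing economical preconditioners}
The examples of Theorem \ref{thm:lower} use specially chosen forms. We now show that $C_p$ also enters for the model problem \eqref{ell}. For an integer $n\ge1$ and $\eta\ge1$, let
\[
\Omega=(-10n-1,10n+1),\qquad h=1,\qquad\Omega_i=(2i-1,2i+1),\quad|i|\le5n,
\]
with one layer of overlap. Let $\rho=\eta$ for $|x|<8n+1$ and $\rho=1$ elsewhere.

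We have $\sum_l|\theta_l'|^2=\frac12$ except on the two outermost elements, where the sum vanishes. By the Poincar\'e inequality on $\Omega_i$, only the constant eigenfunction is selected when $|i|<5n$. For these $i$,
\[
\pi_iv=\langle v\rangle_i:=\tfrac14(v_{2i-1}+2v_{2i}+v_{2i+1}),\qquad s_i(\pi_iv)=\rho|_{\Omega_i}\,|\langle v\rangle_i|^2 .
\]
Also $s(v)\le\frac\eta2\pi^{-2}|\Omega|^2a(v)$, so Assumption \ref{as:cp} holds with $C_p=25\eta n^2$.

\begin{theorem}\label{thm:scalar}
For this problem, every $\Lambda>1$ and $1\le k\le n$, we have, with $C_p=25\eta n^2$,
\[
\kappa(B^{-1}_{k,\psi}A_h)\ge\frac{C_p}{200(2k+1)^4},\qquad\kappa(B^{-1}_{k,\bar\psi}A_h)\ge\frac{C_p}{4050\cdot25^k}.
\]
\end{theorem}
\begin{proof}
Put $\ell=2k+1$, and let $\beta=0$ for the basis $\psi$ and $\beta=1$ for the basis $\bar\psi$. Let $\zeta$ be the even, real, piecewise linear function that vanishes for $|x|\ge\ell$ and satisfies
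\begin{equation}\label{zeta}
b^\beta(\zeta,v):=\int_{-\ell}^\ell\zeta'v'+\beta\sum_{|l|\le k}\langle\zeta\rangle_l\langle v\rangle_l=\langle v\rangle_0
\end{equation}
for all real piecewise linear $v$ with $v(\pm\ell)=0$. For $|i|\le4n-k$, the basis function of $\Omega_i$ is a multiple of $\zeta(\cdot-2i)$. All other basis functions vanish for $|x|\le4n$. Set $\sigma=\sum_x(-1)^x\zeta_x$ and $S=\sum_x|\zeta_x|$.

Using the alternating signs of quadrature mirror filters, define
\[
f(v)=\sum_{y\text{ odd},\ |y|<2n}\ \sum_x(-1)^x\zeta_{x-y}v_x .
\]
This functional involves only nodes with $|x|<4n$. For $v=\zeta(\cdot-2i)$, the substitution $x\mapsto y+2i-x$ changes the sign of the inner sum, which is therefore zero. Thus $f$ vanishes on the coarse space.

The function equal to $1$ for $|x|\le8n+1$ and linear on the two remaining intervals has energy $1/n$, and $f$ takes the value $-2n\sigma$ on it. Hence $\|f\|^2\ge4n^3\sigma^2$. Each local space on which $f$ is nonzero has three nodes and lies in the region where $\rho=\eta$. On such a space $\sum_x|v_x|^2\le2a(v)/\eta$. Each node lies in at most two local spaces, and Young's inequality gives $|f|^2\le2nS^2$. So $\sum_j\|f\|_j^2\le8nS^2/\eta$, and Lemma \ref{lem:schwarz}(ii) gives
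\begin{equation}\label{ratio}
\kappa\ge\frac{\eta n^2\sigma^2}{2S^2}=\frac{C_p}{50}\Big(\frac\sigma S\Big)^2 .
\end{equation}

It remains to estimate $\sigma$ and $S$. Let $z$ be the discrete $b^\beta$-harmonic function with $z(\pm\ell)=1$. The function with nodal values $(-1)^x$ has mean zero on every subdomain and equals $-1$ at $\pm\ell$. Testing \eqref{zeta} with $(-1)^x+z$ therefore gives $4\sigma=\langle z\rangle_0$.

For $\beta=0$ we have $z=1$ and $\sigma=\frac14$. Here $\zeta\ge0$, and testing with the interpolant of $(\ell^2-x^2)/2$ gives $S\le\ell^2/2$.

For $\beta=1$ we eliminate the midpoints. On a subdomain with endpoint values $p$ and $q$, the minimizing midpoint value is $\frac7{18}(p+q)$. The resulting mean is $\frac49(p+q)$, and the energy is $\frac12(p-q)^2+\frac29(p+q)^2$. The reduced stencil on the odd nodes is thus $\frac1{18}(-5,26,-5)$. It follows that $z_x$ is proportional to $5^{x/2}+5^{-x/2}$ for odd $x$, so
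\[
4\sigma=\tfrac89z_1\ge\tfrac89\,5^{-k}.
\]
The reduced matrix is an M-matrix and the loads are nonnegative, so $\zeta\ge0$. Testing with $1-z$ gives $S=2\sum_l\langle\zeta\rangle_l=2(1-\langle z\rangle_0)\le2$. Inserting these values in \eqref{ratio} proves both bounds.
\end{proof}

Take $\eta=1$, fix $\Lambda$, and let $k$ be a sufficiently large multiple of $\log n$. The right sides of \eqref{old} and \eqref{new} then stay bounded as $n\to\infty$, while $\kappa(B^{-1}_{k,\psi}A_h)\gtrsim n^2/\log^4n$. So the estimate for $B^{-1}_{k,\psi}$ announced in \cite[Remark 2.15]{LWSP} cannot have the form \eqref{old}. For fixed $k$, neither existing preconditioner is scalable even for the one-dimensional Poisson equation, whereas Theorem \ref{thm:ell} applies to it.

\section{TL-OS preconditioners for the plane wave discretization of the Helmholtz equation}\label{sec:pw}
Let $\Omega$ carry a uniform Cartesian mesh, and let $V_h=\bigoplus_\tau V_\tau$, where $V_\tau$ is spanned by $p$ plane waves on the element $\tau$. With the piecewise constant wave number $\varkappa$ and positive weights, the PWLS form \cite{HY} is
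\[
a(u)=\sum_{F\not\subset\partial\Omega}\int_F\big(\alpha_F|[u]|^2+\beta_F|[\partial_nu]|^2\big)+\sum_{F\subset\partial\Omega}\int_F\nu_F|(\partial_n+\mathrm i\varkappa)u|^2 .
\]
The sums run over the faces $F$ of the mesh, and $[\cdot]$ denotes the jump. As in \cite{LWSP}, the form is assumed positive definite and the subdomain interfaces pass through the elements.

Take the elements as nodes. As cells take the dual cells, that is, the boxes of the size of an element centred at the mesh vertices, intersected with $\bar\Omega$. Let $a_K$ be the part of the integrals over $K$, and let $\cX_K$ be the set of the at most $2^d$ elements meeting $K$. Each $\Omega_i$ is a union of cells. Each $\Omega_i'\subset\Omega^{(i)}_{1,H}$ is a union of elements and contains every element meeting $\Omega_i$.

Set $\theta_i(\tau)=1/\#\{j:\tau\subset\Omega_j'\}$ if $\tau\subset\Omega_i'$, and $\theta_i(\tau)=0$ otherwise. Define
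\begin{equation}\label{spw}
s_K(u,v)=\osc_K^2\sum_{\tau\in\cX_K}a_K(u_\tau,v_\tau).
\end{equation}
Unlike the auxiliary form of \cite{LWSP}, this form also contains traces of the normal derivative. Assumption \ref{as:nodal} holds with $n_c=2^d$, $\theta_*=1/M$ and $C_s=1$, so Theorem \ref{thm:zero} gives the following result.

\begin{theorem}
For the PWLS system with the auxiliary form \eqref{spw}, we have $\xi^{(i)}_j\in V_h(\Omega_i')$ and $\kappa(B_\xi^{-1}A_h)\le C\Lambda$, where $C$ depends only on $d$ and $M$. In particular, $C$ is independent of $\varkappa$, the weights, the mesh size and $p$.
\end{theorem}

\section{Conclusion}\label{sec:con}
We determined the worst-case condition number of the economical preconditioner $B^{-1}_{k,\bar\psi}$ in terms of $k$, $\Lambda$ and $C_p$, up to a constant factor and the constant in the exponent. We also showed that $B^{-1}_{k,\psi}$ has no estimate with exponential decay in $k$. A new basis built from the same eigenfunctions gives the bound $O(\Lambda)$ without $C_p$. It needs one layer plus the overlap under Assumption \ref{as:pu}, and no oversampling under Assumption \ref{as:nodal}.

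The paper contains no numerical experiments, and all local problems are assumed to be solved exactly. We have not estimated the numbers $l_i$, which determine the size of the coarse problem, and our PWLS result does not cover the auxiliary form of \cite{LWSP}. These questions remain for future work.

\end{document}
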